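# Nearly Tight Communication Bounds for Building Coordination Graphs in Decentralized Active Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized data fusion and active sensing (D²FAS) algorithm of Chen *et al.* (2012), $K$ mobile sensors decide who must plan with whom by testing correlations against a threshold. Each sensor broadcasts a $d$-dimensional vector for each of the $n$ road segments within its reach, where $d$ is the size of the support set. This paper determines how far that message can be compressed when the vectors are known only to their owner and the threshold may be missed by a factor $\alpha$. Let $\beta=\alpha$ if the sensors must agree after one round of broadcasts, and $\beta=\alpha^2$ if they have two or more rounds. For $\beta\le d/(64\ln(10nK))$, a sensor needs about $nd$ bits deterministically and about $d+nd/\beta$ bits with randomization. For $\beta\ge6d$, these costs fall to about $d\min(n,d)$ and $d$. The lower bounds are unconditional for words of at least $4\log_2d$ bits. Our protocols match them up to factors polynomial in the word length and $\log(nK)$, plus $K$ bits in the second round.

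## 1 Introduction

Mobile sensors that monitor a traffic phenomenon cannot afford to search all of their joint walks. The D²FAS algorithm (Chen *et al.*, 2012) therefore splits them into groups that plan separately. Two sensors are joined in a *coordination graph* if they can reach road segments whose posterior covariance exceeds a threshold $\varepsilon$ in magnitude. The groups are the connected components of this graph.

The graph is built in two rounds. Each sensor broadcasts up to $n$ vectors of dimension $d$, and then $K$ adjacency bits. The first message is the only one in D²FAS that grows exponentially with the length of the walks. Can it be shortened by using randomization, more rounds, or a less exact threshold? Is the second round needed? Three lines of earlier work bear on these questions.

**Largest entry of a matrix product.** Adjacency depends on the largest entry of the product of two sensors' matrices. The closest result is that of Woodruff and Zhang (2018), who showed that an $\alpha$-approximation for two $n\times n$ integer matrices costs about $n^2/\alpha^2$ bits. Their lower bound writes a matrix sum as a product, and for $n\times d$ matrices it gives only $\min(n,d)^2/\alpha^2$. It thus says nothing about growth in $n$ once $n>d$, which is the case of long walks. We obtain $nd/\alpha^2$, up to a logarithm, for all shapes with $\alpha\lesssim\sqrt{d/\log n}$. We also show that agreement after a single round obeys a different law, even for square matrices.

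**Summarizing a set of vectors.** A subset of $O(d)$ vectors preserves the largest absolute inner product with every query within a factor $O(\sqrt d)$ (Barvinok, 2014; Bhaskara *et al.*, 2023). For factors below about $\sqrt{d/\log n}$, arguments with nearly orthogonal vectors show that a summary needs $\Omega(n)$ bits (Li *et al.*, 2020; Woodruff and Yasuda, 2022). That is one bit per vector, whereas D²FAS sends $d$ numbers per vector. Our bounds close this gap up to logarithms. Jayaram *et al.* (2026) study a different restriction, in which a set is represented by a single vector and the error is additive. In multi-robot planning, Xu *et al.* (2024) bound the loss from coordinating only with given neighbors; our concern is the cost of finding the neighbors.

**Detecting correlation.** Two parties need $\Omega(1/\rho^2)$ bits to detect that their strings have correlation $\rho$ (Chakrabarti and Regev, 2012; Hadar *et al.*, 2019). We need a version in which the correlated pair is hidden among many independent pairs. We derive it from a short inequality on the Boolean cube. Its proof adapts the time-reversal coupling that Courtade *et al.* (2024) used for Gaussian measures.

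The contributions of this paper are as follows:

- Proving lower bounds for any number of rounds (Section 3). In particular, deterministic protocols need a constant fraction of a bit for every number that D²FAS sends, even for $\alpha$ of order $\sqrt{d/\log(nK)}$.
- Proving stronger lower bounds for one round (Section 4). Dropping the exchange of adjacency bits essentially squares the approximation factor.
- Giving protocols that nearly match all of these bounds, assembled from known sketching tools (Section 5).

The table gives the resulting cost in bits per sensor. Here $\beta=\alpha$ for one round and $\beta=\alpha^2$ for two or more rounds.

| | $\beta\le d/(64\ln(10nK))$ | $\beta\ge6d$ |
|---|---|---|
| Deterministic | $nd$ | $d\min(n,d)$ |
| Randomized | $d+nd/\beta$ | $d$ |

Each entry is tight up to factors polynomial in the word length and $\log(nK)$, and an additive $K$ if a second round is used. All entries assume that a sensor's vectors are its private input; Section 2.2 discusses this assumption.

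## 2 Approximate Coordination

### 2.1 Coordination Graph with Slack

Let $U$ be the support set of the Gaussian process and $d\triangleq|U|\ge2$. After data fusion, every sensor knows a global summary matrix $\ddot\Sigma_{UU}=\Psi\Psi^\top$. D²FAS assigns the vector $\phi_s\triangleq\Psi^{-1}\Sigma_{Us}$ to road segment $s$. The posterior covariance of segments $s,s'$ visited by different sensors is then $\phi_s^\top\phi_{s'}$.

Sensor $k$ holds the list $\Phi_k$ of these vectors for the unobserved segments that it can reach in $L$ steps. Let $n$ bound the length of each list. If the maximum out-degree is $\delta\ge2$, the largest possible length is $\delta+\dots+\delta^L=\Theta(\delta^L)$.

We use fixed-point arithmetic. After scaling, the entries are integers of magnitude at most $2^b$, where the word length satisfies $b\ge4\log_2d$. For $K\ge2$ sensors, let
$$\ell\triangleq\ln(10nK),\qquad M_{kk'}\triangleq\max_{\phi\in\Phi_k,\ \phi'\in\Phi_{k'}}|\phi^\top\phi'| .$$
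The coordination graph $\mathcal G_\varepsilon$ joins distinct sensors $k,k'$ iff $M_{kk'}>\varepsilon$.

**Definition 1 (Valid Partition)** *Given a slack $\alpha\ge1$, a partition of the sensors is valid if*

- *any two sensors with $M_{kk'}>\alpha\varepsilon$ lie in the same part, and*
- *every part lies within a connected component of $\mathcal G_\varepsilon$.*

*Remark.* For $\alpha=1$, the only valid partition is the one computed by D²FAS. In general, the first condition bounds the covariances ignored in planning by $\alpha\varepsilon$. The second ensures that no group is larger than those of D²FAS.

### 2.2 Broadcast Protocols

**Definition 2 (Protocol)** *All sensors know $K,n,d,b,\alpha$ and $\varepsilon$. In each round they simultaneously broadcast self-delimiting messages. A message may depend on the sender's list, on earlier rounds and, in a randomized protocol, on shared random coins. Each sensor then outputs a partition based on its list, the broadcasts and the coins.*

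*On every input, all sensors must output the same valid partition. A randomized protocol must do so with probability at least $9/10$. The cost is the largest total number of bits that one sensor ever broadcasts.*

Each lower bound below holds for a suitable threshold $\varepsilon$. The upper bounds hold for every threshold.

*Remark* 1. Every input arises from a Gaussian process. Let $Z_U$ be standard normal and let $Z_s=\phi_s^\top Z_U$ plus independent noise. Before any observation, $\Psi=I$ and $\Sigma_{Us}=\phi_s$. Place each sensor at the root of its own tree of segments. The conditional independence assumptions of D²FAS then hold exactly.

*Remark* 2. As in the exchange performed by D²FAS, a sensor learns about the other lists only from broadcasts. If all sensors store a common map $V$ with all of its covariances, a sensor can instead name its position and flag its unobserved segments, using $\lceil\log_2|V|\rceil+n$ bits. Our lower bounds do not apply to small common maps. They do apply to a common map that contains one tree for each possible input. So even with a common map, no better bound in terms of $K,n,d,b$ and $\alpha$ alone is possible.

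## 3 Coordination with Any Number of Rounds

Independent random sign vectors have inner products of order $\sqrt{d\ell}$ at most. Suppose that one pair, at an unknown position, is given a correlation $\rho\approx\alpha\sqrt{\ell/d}$. Its two owners must then be grouped together. We show that detecting such a pair costs about $1/\rho^2$ bits for every candidate position.

**Theorem 1** *Consider protocols with any number of rounds.*

**A.** *If $\alpha^2\le d/(64\ell)$, every deterministic protocol has cost at least $nd/36$.*

**B.** *If $\alpha^2\le d/(64\ell)$, every randomized protocol has cost at least $nd/(2560\,\alpha^2\ell)$.*

**C.** *For every $\alpha\ge1$, deterministic protocols have cost $\Omega(d\min(n,d))$ and randomized protocols have cost $\Omega(d)$.*

The proof is in Appendix B and rests on the following lemma. For a distribution $\mu$ on $\{-1,1\}^m$, let $\mathbb D(\mu)$ be its Kullback–Leibler divergence from the uniform distribution, in nats. A *$\rho$-copy* of a string is obtained by flipping each sign independently with probability $(1-\rho)/2$.

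**Lemma 1** *Let $x\sim\mu$ and $y\sim\nu$ be independent strings in $\{-1,1\}^m$.*

**A.** *For $|\rho|\le1/2$,*
$$\ln\mathbb E\prod_{t=1}^m(1+\rho x_ty_t)\ \ge\ \rho\,\mathbb E[x]^\top\mathbb E[y]-32\rho^2\big(\mathbb D(\mu)+\mathbb D(\nu)\big).$$

**B.** *For $|\rho|\le1$, the law of a $\rho$-copy of $x$ has divergence at most $2\rho^2\mathbb D(\mu)$.*

**C.** *The expected Hamming distance from a uniform string to the support of $\mu$ is at most $\sqrt{m\mathbb D(\mu)/2}$.*

Appendix A proves all three parts. Parts B and C are standard (Ahlswede and Gács, 1976; Marton, 1986).

*Remark* 1. Averaging part A over $\pm\rho$ removes its first-order term. The remaining term is linear in the divergences, so it can be summed over the candidate positions.

*Remark* 2. The proofs of Theorems 1A and 1B use only the total length of the broadcasts. Up to constants, the bounds therefore hold for the average sensor too.

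## 4 Coordination in a Single Round

After one round, a sensor can test its own vectors against the summaries it has received. Two sensors may, however, reach different conclusions about the same pair. The exchange of adjacency bits resolves such conflicts. The next result gives the cost of omitting it.

**Theorem 2** *Consider one-round protocols, and let $\alpha\le d/(64\ell)$.*

**A.** *Every deterministic protocol has cost at least $nd/384$.*

**B.** *Every randomized protocol has cost at least $nd/(432\,\alpha\ell)$.*

The proof is in Appendix C. It divides the sensors into two sides and makes every covariance between the sides a product $(x^\top p)(q^\top y)$. One side knows $x$ and the other knows $y$. The directions $p$ and $q$ are hidden from both sides when they broadcast. Each factor can then grow by $\sqrt\alpha$ without the opposite side noticing.

## 5 Matching Communication Overheads

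The protocols below replace $\Phi_k$ by a short list of signed sums of its members. From these lists they compute estimates satisfying
$$M_{kk'}\le\widehat M_{kk'}\le\alpha M_{kk'}.\tag{1}$$

**Algorithm 1** (run by sensor $k$)

1. Broadcast the short list for $\Phi_k$.
2. *With one round:* for every pair of sensors, compute $\widehat M$ from their two short lists.
3. *With two rounds:* for each $k'<k$, compute $\widehat M_{k'k}$ from $\Phi_k$ and the short list of $k'$. Broadcast whether it exceeds $\alpha\varepsilon$.
4. Output the connected components of the graph of pairs with $\widehat M>\alpha\varepsilon$.

Under (1), this graph contains $\mathcal G_{\alpha\varepsilon}$ and is contained in $\mathcal G_\varepsilon$. The output is therefore valid.

**Theorem 3** *Let $\beta=\alpha$ for one round and $\beta=\alpha^2$ for two rounds. Algorithm 1 can be implemented with short lists of the following lengths, each vector taking $O(d(b+\ell))$ bits.*

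**A.** *For every $\beta\ge1$: $O(\ell+n\ell^2/\beta)$ vectors, with randomization.*

**B.** *For $\beta\ge2d$: $\min(n,2d)$ vectors, deterministically. For $\beta\ge11$: at most $\beta^{\lceil11d/\beta\rceil}$ vectors, deterministically.*

**C.** *For $\beta\ge6d$: $O(\ell)$ vectors, with randomization.*

*The second round, if used, takes at most $K$ bits per sensor. Private coins suffice.*

The proof is in Appendix D. Together with the protocol that sends all of $\Phi_k$, Theorems 1 to 3 establish the table in Section 1.

*Remark* 1. For $n\gg d$, the randomized cost falls abruptly. It is still $\Omega(n)$ at $\beta=d/(64\ell)$, and it is nearly linear in $d$ at $\beta=6d$. This drop cannot be seen with square matrices.

*Remark* 2. If $n\ge e^{d/(64\beta)}$, every protocol has cost $\Omega(e^{d/(64\beta)})$. To see this, give $\lfloor e^{d/(64\beta)}/20\rfloor$ vectors to each of two sensors and zero vectors to the rest, and apply Theorem 1B or 2B with $K=2$. In the other direction, Theorem 3B uses $e^{O((d/\beta)\log\beta)}$ vectors for $11\le\beta\le d$, however long the walks are.

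*Remark* 3. The second round can save an exponential factor. Take $K=2$, $\alpha=\sqrt{2d}$ and large $n$. With two rounds, $2d$ vectors and one further bit suffice deterministically. With one round, Remark 2 shows that $e^{\Omega(\sqrt d)}$ bits are needed, even with shared randomness.

## 6 Conclusion

When the sensors' vectors are private, the coordination message of D²FAS is optimal among deterministic protocols up to the word length. This remains true for slack of order $\sqrt{d/\ell}$. In that range, randomization saves a factor of about $\min(n,\alpha^2)$ with two or more rounds, and about $\min(n,\alpha)$ with one.

The results are asymptotic. Our constants make Theorems 1A, 1B and 2 vacuous at the support size of 64 used in the experiments of Chen *et al.* (2012). The logarithmic factors remain open, as does the exact cost for $d/(64\ell)<\beta<6d$.

## Appendix A: Proof of Lemma 1

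We reveal $x$ from left to right and $y$ from right to left. Define
$$u_t\triangleq\mathbb E_\mu[x_t\mid x_1,\dots,x_{t-1}],\qquad v_t\triangleq\mathbb E_\nu[y_t\mid y_{t+1},\dots,y_m].$$
A sign with mean $u$ has divergence between $u^2/2$ and $u^2$ from a uniform sign. By the chain rule,
$$\sum_t\mathbb Eu_t^2\le2\mathbb D(\mu),\qquad\sum_t\mathbb Ev_t^2\le2\mathbb D(\nu).\tag{2}$$

**Part A.** We construct a coupling $\pi$ of $\mu$ and $\nu$. Draw independent pairs $(\xi_t,\zeta_t)$ with density $\frac14(1+\rho\operatorname{sgn}\xi\operatorname{sgn}\zeta)$ on $[-1,1]^2$. Each coordinate is uniform. Set
$$x_t=\operatorname{sgn}(\xi_t+u_t)\quad(t=1,\dots,m),\qquad y_t=\operatorname{sgn}(\zeta_t+v_t)\quad(t=m,\dots,1).$$
Then $x\sim\mu$ and $y\sim\nu$.

Fix two strings in the supports. They determine all $u_t$ and $v_t$, so the event that they are produced imposes one condition on each pair $(\xi_t,\zeta_t)$. For a sign $i$, we have $\mathbb E[\operatorname{sgn}\xi\cdot\mathbf 1\{\operatorname{sgn}(\xi+u)=i\}]=i(1-|u|)/2$. Hence $\pi(x,y)=\prod_t\pi_{u_tv_t}(x_t,y_t)$, where
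$$\pi_{uv}(i,j)\triangleq\tfrac14\big[(1+ui)(1+vj)+\rho ij(1-|u|)(1-|v|)\big].$$

Let $w_{uv}(i,j)\triangleq\frac14(1+ui)(1+vj)(1+\rho ij)$. It vanishes exactly where $\pi_{uv}$ does, and we omit those terms. The expectation in the lemma equals $\sum_{x,y}\prod_tw_{u_tv_t}(x_t,y_t)$. By Jensen's inequality, its logarithm is at least
$$\sum_t\mathbb E_\pi\ln\frac{w_{u_tv_t}(x_t,y_t)}{\pi_{u_tv_t}(x_t,y_t)}.\tag{3}$$

Now $u_t$ depends only on the pairs before $t$, and $v_t$ only on the pairs after $t$. So $u_t$, $v_t$ and $(\xi_t,\zeta_t)$ are mutually independent. Given $u_t=u$ and $v_t=v$, the pair $(x_t,y_t)$ thus has law $\pi_{uv}$. Using $\ln z\ge1-1/z$ and $\sum_{i,j}w_{uv}=1+\rho uv$,
$$\sum_{i,j}\pi_{uv}\ln\frac{w_{uv}}{\pi_{uv}}\ \ge\ 1-\sum_{i,j}\frac{\pi_{uv}^2}{w_{uv}}\ =\ \rho uv-\sum_{i,j}\frac{(\pi_{uv}-w_{uv})^2}{w_{uv}}.$$

To bound the last sum, put $\gamma_{ij}\triangleq\frac{1-|u|}{1+ui}\cdot\frac{1-|v|}{1+vj}$. Both factors lie in $[0,1]$, and they are at least $1-2|u|$ and $1-2|v|$ respectively. So $0\le1-\gamma_{ij}\le2|u|+2|v|$, and the sum equals
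$$\sum_{i,j}\frac{(1+ui)(1+vj)}4\cdot\frac{\rho^2(1-\gamma_{ij})^2}{1+\rho ij}\ \le\ 16\rho^2(u^2+v^2).$$
Independence also gives $\mathbb E_\pi[u_tv_t]=\mathbb E[x_t]\,\mathbb E[y_t]$. Substituting into (3) and applying (2) proves part A.

**Part B.** Let $z$ be the $\rho$-copy. Then $\mathbb E[z_t\mid z_{<t}]=\rho\,\mathbb E[u_t\mid z_{<t}]$. By the chain rule and Jensen's inequality, the divergence is at most $\rho^2\sum_t\mathbb Eu_t^2$. Apply (2).

**Part C.** The string $(\operatorname{sgn}\xi_t)_t$ is uniform. Its expected distance from $x$ is $\frac12\sum_t\mathbb E|u_t|$. Apply the Cauchy–Schwarz inequality and (2). ∎

## Appendix B: Proof of Theorem 1

**Setup.** Call the first $\lfloor K/2\rfloor$ sensors *left* and the next $\lfloor K/2\rfloor$ *right*. Any remaining sensor holds the zero vector. Each side holds $N\triangleq n\lfloor K/2\rfloor\ge nK/3$ vectors.

A sensor's *verdict* is "joined" if some part of its output meets both sides, and "apart" otherwise. A valid partition gives "apart" if all inner products between the sides have magnitude at most $\varepsilon$. It gives "joined" if one of them has magnitude above $\alpha\varepsilon$.

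We use one consequence of the subadditivity of entropy. Let a list $(x^1,\dots,x^N)$ be uniform on a subset of $(\{-1,1\}^m)^N$ of density $\lambda$, and let $\mu_i$ be the law of $x^i$. Then
$$\sum_{i=1}^N\mathbb D(\mu_i)\le\ln(1/\lambda).\tag{4}$$

**Hard inputs for parts A and B.** Set $\varepsilon\triangleq2\sqrt{d\ell}$ and $\rho\triangleq2\alpha\varepsilon/d\le1/2$. Under $P_0$, the left vectors $x^1,\dots,x^N$ and right vectors $y^1,\dots,y^N$ are independent and uniform in $\{-1,1\}^d$. Under $P_1$, an index $i$ and a sign $\sigma$ are drawn uniformly, and $y^i$ is replaced by a $\sigma\rho$-copy of $x^i$.

By Hoeffding's inequality:

- Under $P_0$, "apart" is required except with probability $2N^2e^{-2\ell}\le1/200$.
- Under $P_1$, $\sigma(x^i)^\top y^i$ has mean $2\alpha\varepsilon$. So "joined" is required except with probability $e^{-2\ell}\le1/400$.

Let $C$ be the cost. The input of sensor 1 has the same law under $P_0$ and $P_1$, so $C\ge1$.

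Fix the coins. The broadcasts and the verdict of sensor 1 partition the inputs into at most $2^{KC+1}$ rectangles $\mathcal R=\mathcal X\times\mathcal Y$. Here $\mathcal X$ is a set of left lists and $\mathcal Y$ is a set of right lists. Let $\mu_i$ and $\nu_i$ be the laws of $x^i$ and $y^i$ for a uniform point of $\mathcal R$. By (4),
$$\sum_i\big(\mathbb D(\mu_i)+\mathbb D(\nu_i)\big)\le\ln\frac1{P_0(\mathcal R)}.\tag{5}$$
Put $h\triangleq(KC+2)\ln2/N$, so that $h\le5C/n$.

**Part A.** Some rectangle with verdict "apart" has $P_0(\mathcal R)\ge2^{-KC-2}$. By (5), some index $i$ has $\mathbb D(\mu_i)+\mathbb D(\nu_i)\le h$. By Lemma 1C and the triangle inequality, the supports of $\mu_i$ and $\nu_i$ are within Hamming distance $\sqrt{dh}$.

Since $\mathcal R$ is a rectangle, it contains an input with $(x^i)^\top y^i\ge d-2\sqrt{dh}$. Correctness requires this inner product to be at most $\alpha\varepsilon\le d/4$. Hence $h\ge9d/64$, and $C\ge nd/36$.

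**Part B.** For every rectangle,
$$\frac{P_1(\mathcal R)}{P_0(\mathcal R)}=\frac1{2N}\sum_{i,\sigma}\ \mathbb E_{x\sim\mu_i,\,y\sim\nu_i}\prod_t(1+\sigma\rho x_ty_t).$$
Apply the concavity of the logarithm, Lemma 1A and (5). The first-order terms for $\sigma=\pm1$ cancel, leaving
$$\ln\frac{P_0(\mathcal R)}{P_1(\mathcal R)}\le\frac{32\rho^2}N\ln\frac1{P_0(\mathcal R)}.$$
Average this over $P_0$ and over the coins. The entropy of the rectangle is at most $(KC+1)\ln2$. So the divergence between the laws of (coins, rectangle) under $P_0$ and $P_1$ is at most $32\rho^2h$.

The verdict shows that these laws have total variation distance at least $0.79$. By Pinsker's inequality, their divergence exceeds 1. Thus $160\rho^2C/n\ge1$. Substituting $\rho^2=16\alpha^2\ell/d$ proves part B.

**Part C.** Give zero vectors to all sensors except 1 and 2, which now form the two sides. The broadcasts of the others are determined by the coins and the earlier rounds, so this is a two-party protocol with at most $2C$ bits. Set $\varepsilon\triangleq1/(2\alpha)$. Inner products are integers, so "apart" is correct exactly when they all vanish.

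With one 0/1 vector per sensor, this is set disjointness on $d$ elements. Its bounded-error randomized communication complexity is $\Omega(d)$ (Kalyanasundaram and Schnitger, 1992).

For the deterministic bound, let $r\triangleq\min(n,\lfloor d/2\rfloor)$ and $m\triangleq d-r$. For $i,j\le r$, sensor 1 holds $(x^i,e_i)$ and sensor 2 holds $(y^j,z^j)$. Here $x^i,y^j\in\{-1,1\}^m$, $e_i$ is the $i$-th unit vector of $\mathbb R^r$, and $z^j_i=-(x^i)^\top y^j$. All $2^{2mr}$ such inputs require "apart".

Consider those that share one transcript. Combining the list of sensor 1 from one of them with the list of sensor 2 from another preserves the transcript and the verdict. So all inner products still vanish. Every $y^j$ is therefore orthogonal to every difference of two values of the same $x^i$.

Let these differences span a space of dimension $a$. Each $x^i$ lies in an affine space of dimension $a$, and each $y^j$ in a space of dimension $m-a$. An affine space of dimension $a$ contains at most $2^a$ sign vectors. So at most $2^{ar}2^{(m-a)r}=2^{mr}$ inputs share a transcript, and $2C\ge mr$. ∎

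## Appendix C: Proof of Theorem 2

Keep the sides, the verdicts and $N$ from the setup of Appendix B, and let $C$ be the cost. Set
$$m\triangleq\lfloor d/2\rfloor\ge d/3,\qquad\theta\triangleq2\sqrt{m\ell},\qquad\varepsilon\triangleq\theta^2,\qquad\rho\triangleq2\sqrt\alpha\,\theta/m.$$
Then $\rho^2=16\alpha\ell/m\le3/4$, and $\alpha\varepsilon=\rho^2m^2/4<m^2/4$.

**Hiding the directions.** Let $X$ and $Y$ be lists of $N$ strings in $\{-1,1\}^m$, and let $p,q$ be two further strings. Draw an $m\times m$ matrix $R$ with independent integer entries uniform on $[-100m^2,100m^2]$. Put $R'\triangleq pq^\top-R$.

The left side receives $(x,R^\top x)$ for each $x\in X$. The right side receives $(R'y,y)$ for each $y\in Y$. Pad with a zero if $d$ is odd. The entries have magnitude at most $101m^3\le d^4$, since the hypothesis forces $d\ge64$. The inner products between the sides are
$$x^\top R'y+x^\top Ry=(x^\top p)(q^\top y).$$
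This combines additive secret sharing with the conversion of a matrix sum into a product used by Woodruff and Zhang (2018).

Given $X,Y,p,q$, each entry of $R'$ is uniform on the same interval shifted by one. The whole experiment is therefore within total variation distance $1/200$ of its *mirror image*, in which $R'$ is drawn uniformly and $R=pq^\top-R'$.

**Three experiments.** In each experiment, $X$ and $Y$ are uniform and independent.

- In $Q_{00}$, the strings $p$ and $q$ are uniform and independent of each other and of the lists.
- In $Q_{01}$, the string $q$ is instead a $\rho$-copy of a uniformly chosen member of $Y$.
- In $Q_{11}$, the string $p$ is in addition a $\rho$-copy of a uniformly chosen member of $X$.

By Hoeffding's inequality, in $Q_{00}$ all $|x^\top p|$ and $|q^\top y|$ are at most $\theta$, except with probability $4Ne^{-2\ell}\le1/100$. In that case "apart" is required. In $Q_{11}$, both planted inner products exceed $\sqrt\alpha\,\theta$, except with probability $2e^{-2\ell}\le1/100$. In that case "joined" is required.

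**What one side reveals.** Fix the coins and $R$. The left broadcasts $\Pi$ are a function of $X$ with at most $2^{CN/n}$ values. Let $\mu_\Pi$ be the conditional law, given $\Pi$, of a uniformly chosen member of $X$. By (4) and the convexity of divergence,
$$\mathbb E\,\mathbb D(\mu_\Pi)\le C/n.\tag{6}$$
In the mirror image, the same holds for the right side with $R'$ fixed.

**Part A.** Suppose that $C\le nm/128$, and draw from $Q_{00}$. The string $p$ is independent of $(R,\Pi)$. By Lemma 1C, Jensen's inequality and (6), its expected distance from the support of $\mu_\Pi$ is at most $m/16$.

So with probability at least $3/4$, there is a list $X'$ that gives the same left broadcasts under $R$ and has a member with $x^\top p\ge m/2$. By the mirror argument, a corresponding list $Y'$ exists with probability at least $3/4-1/200$.

Fix an outcome in which both lists exist and "apart" is required. With $R$ and $R'$ unchanged, the inputs built from $(X,Y)$, $(X,Y')$ and $(X',Y')$ produce identical broadcasts. The last requires "joined", because $m^2/4>\alpha\varepsilon$.

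On the middle input, a left sensor sees what it sees on the first, and says "apart". A right sensor sees what it sees on the last, and says "joined". This contradicts agreement. Hence $C>nm/128\ge nd/384$.

**Part B.** Everything a right sensor sees is determined by the coins, $R$, $Y$, $q$ and the pair $(\Pi,p)$. The first four are independent of $(X,p)$ and have the same law in $Q_{01}$ and $Q_{11}$. Given these four, $\Pi$ also has the same law in both experiments.

Given $\Pi$ as well, $p$ is uniform in $Q_{01}$, and is a $\rho$-copy of a sample from $\mu_\Pi$ in $Q_{11}$. By Lemma 1B, (6) and Pinsker's inequality, the sensor's two views are within total variation distance $\tau\triangleq\rho\sqrt{C/n}$. By the mirror argument, a left sensor's views in $Q_{00}$ and $Q_{01}$ are within $\tau+1/100$.

Consequently, in $Q_{01}$ a given left sensor says "apart" with probability at least $0.88-\tau$. A given right sensor says "joined" with probability at least $0.89-\tau$. They disagree with probability at least $0.77-2\tau$, which must be at most $0.1$. Thus $\tau>1/3$, and
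$$C\ge\frac n{9\rho^2}\ge\frac{nd}{432\,\alpha\ell}.\qquad∎$$

## Appendix D: Proof of Theorem 3

Treat each list as a matrix whose rows are its vectors. Suppose that each sensor independently forms a list $\widetilde\Phi$ of at most $n$ vectors such that, for every fixed $v$,
$$\|\Phi v\|_\infty\le\|\widetilde\Phi v\|_\infty\le\sqrt\beta\,\|\Phi v\|_\infty\tag{7}$$
except with probability $\eta\triangleq1/(10nK^2)$.

For $k<k'$, apply (7) for sensor $k$ to each row of $\Phi_{k'}$. The largest absolute entry of $\widetilde\Phi_k\Phi_{k'}^\top$ then lies in $[M_{kk'},\sqrt\beta M_{kk'}]$. This is (1) for two rounds.

Next, apply (7) for sensor $k'$ to each row of $\widetilde\Phi_k$. The largest absolute entry of $\widetilde\Phi_k\widetilde\Phi_{k'}^\top$ then lies in $[M_{kk'},\beta M_{kk'}]$. This is (1) for one round. There are at most $nK^2$ applications of (7), so all succeed with probability at least $9/10$.

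**Part A.** We use the standard block sketch for the maximum norm, which also underlies the upper bound of Woodruff and Zhang (2018). Let $g\triangleq\lfloor\beta/(2\ln(4n/\eta))\rfloor$ and $r\triangleq\lceil\log_2(2/\eta)\rceil$. If $g=0$ or $r\lceil n/g\rceil>n$, send $\Phi$ itself. Otherwise, split $\Phi$ into at most $\lceil n/g\rceil$ blocks of at most $g$ rows, and send $r$ independent random signed sums of each block. In every case the length is $O(\ell+n\ell^2/\beta)$.

Consider the block containing a row that attains $\|\Phi v\|_\infty$. Each of its sums has absolute inner product at least $\|\Phi v\|_\infty$ with $v$ with probability at least $1/2$. So the left inequality of (7) fails with probability at most $2^{-r}\le\eta/2$. By Hoeffding's inequality, the right one fails with probability at most $2ne^{-\beta/(2g)}\le\eta/2$.

**Part B.** We use the exchange argument for volumetric spanners (Bhaskara *et al.*, 2023) to find a sublist $S$ of at most $2d$ rows such that
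$$\|\Phi v\|_\infty\le\|Sv\|_2\le\sqrt{2d}\,\|Sv\|_\infty\quad\text{for all }v.\tag{8}$$
If $\Phi$ has at most $2d$ rows, take $S=\Phi$. Otherwise, work in the span of $\Phi$ and choose $2d$ rows maximizing the determinant of $G\triangleq S^\top S$.

The values $\psi^\top G^{-1}\psi$ for $\psi\in S$ sum to at most $d$, so one of them is at most $1/2$. Exchanging that row $\psi$ for a row $\phi$ outside $S$ multiplies the determinant by
$$(1-\psi^\top G^{-1}\psi)(1+\phi^\top G^{-1}\phi)+(\psi^\top G^{-1}\phi)^2.$$
This factor is at most 1, so $\phi^\top G^{-1}\phi\le1$. The Cauchy–Schwarz inequality gives $|\phi^\top v|\le\|Sv\|_2$. This also holds for the rows of $S$, which proves (8).

For $\beta\ge2d$, the list $\sqrt\beta\,S$ satisfies (7) for every $v$. The sensor sends $S$ and the receivers scale it.

For $\beta\ge11$ we use tensor powers, as Barvinok (2014) does. Let $j\triangleq\lceil11d/\beta\rceil\le d$. The vectors $\phi^{\otimes j}$ lie in a space of dimension $d_j\triangleq\binom{d+j-1}j$, and
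$$2d_j\le(4ed/j)^j\le\beta^j.$$
Apply (8) in that space to $v^{\otimes j}$ and take $j$-th roots. This gives a sublist $S$ of at most $\beta^j$ rows with $\|\Phi v\|_\infty\le\sqrt\beta\,\|Sv\|_\infty$. So $\sqrt\beta\,S$ again satisfies (7).

**Part C.** Sensor $k$ sends $H_kS_k$, where $S_k$ is the sublist in (8) and $H_k$ is a random sign matrix with $r$ rows. For each fixed $w$,
$$\|w\|_2^2\le\tfrac2r\|H_kw\|_2^2\le3\|w\|_2^2\tag{9}$$
except with probability $2e^{-r/24}$ (Achlioptas, 2003). We apply (9) at most $K^2(n+r)$ times, so $r=O(\ell)$ suffices.

With two rounds, set $\widehat M_{kk'}^2\triangleq\frac2r\max_{v\in\Phi_{k'}}\|H_kS_kv\|_2^2$. By (8) and (9), $M_{kk'}\le\widehat M_{kk'}\le\sqrt{6d}\,M_{kk'}$.

With one round, set $\widehat M_{kk'}\triangleq\frac2r\|H_kS_kS_{k'}^\top H_{k'}^\top\|_F$. For $\phi\in\Phi_k$ and $\phi'\in\Phi_{k'}$, two applications of (8) give
$$(\phi^\top\phi')^2\le\sum_{\psi\in S_k}(\psi^\top\phi')^2\le\|S_kS_{k'}^\top\|_F^2\le4d^2M_{kk'}^2.$$
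Apply (9) for $H_k$ to the columns of $S_kS_{k'}^\top$, and then for $H_{k'}$ to the rows of $H_kS_kS_{k'}^\top$. This yields $M_{kk'}\le\widehat M_{kk'}\le6d\,M_{kk'}$.

In both cases, (1) holds when $\beta\ge6d$. Finally, every transmitted vector is a signed sum of at most $n$ input vectors, so its entries take $O(b+\ell)$ bits. ∎
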